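\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}
\renewcommand{\thesection}{\Roman{section}}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{rem}{Remark}[section]
\newtheorem{assumpt}{Assumption}[section]
\newcommand{\E}{\mathrm{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\vc}[1]{\boldsymbol{#1}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{\bf Lower Bounds and Constructions for the Mean Queue Length
in a FIFO Single-Server Queue with Constant Service Times and
Optimally Correlated Batch Markovian Arrival Streams}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper studies how short a FIFO single-server queue can be made by
correlating its arrival streams. Each stream is a prescribed batch
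Markovian arrival process with light-tailed batch sizes and its own
constant service time. Only the joint law of the streams is chosen, and
it may depend on the utilization factor $\rho$. Let
$\sigma_1\ge\dots\ge\sigma_K$ be the asymptotic standard deviations of the
work in the streams, and let $d=\sigma_1-\sigma_2-\dots-\sigma_K$. As
$\rho\uparrow1$, the smallest mean queue length has order $1/(1-\rho)$ if
$d>0$, and it stays bounded if $d<0$. If $d=0$, it is at most of order
$\log(1/(1-\rho))$, and we prove a matching lower bound whenever a weighted
sum of third cumulants is nonzero. This condition always holds for batch
Poisson streams. The lower bounds apply to every stationary joint law, and
the upper bounds are achieved with finite-state underlying Markov chains.
\end{abstract}

\section{Introduction}

In this paper, we fix the law of each arrival stream of a FIFO
single-server queue, and we minimize the mean queue length over the
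dependence among the streams. Service times are constant and may differ
from stream to stream.

Dependent streams are commonly described by a marked Markovian arrival
process, in which one finite Markov chain generates all arrivals
\cite{AK,He}. Masuyama and Takine \cite{MT} gave an algorithm for the joint
queue length distribution under such an input, with batch arrivals and
class-dependent service times. In their numerical study, the same two batch
interrupted Poisson streams are superposed in three ways: with positive
correlation, independently, and with negative correlation. In their
Example~2 with single arrivals and constant service times, the resulting
mean queue lengths are $11.50$, $7.15$ and $3.22$. It is natural to ask how
much further this reduction can go within their model.

We answer the question in heavy traffic, for light-tailed batch sizes and
apart from one degenerate case. Any fixed superposition in the model of
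\cite{MT} gives a mean queue length of order $1/(1-\rho)$. If the
superposition is adapted to $\rho$, the order can change. For example, take
$K$ Poisson streams with equal rates and equal constant service times. The
smallest mean queue length then has order
\[
\frac1{1-\rho}\ \ (K=1),\qquad
\log\frac1{1-\rho}\ \ (K=2),\qquad
1\ \ (K\ge3).
\]
Thus three streams, each exactly Poisson, can use almost all of the
capacity of a server while the mean queue length stays bounded, and two
streams cannot. The general statement is Theorem~\ref{thm:main}.

Negatively correlated Poisson processes were studied in \cite{GMW}, and
negative dependence among flows was used to bound delays in \cite{NSC}. For
random variables, the counterpart of our problem is \emph{joint
mixability}, the existence of a coupling with constant sum. For normal or
uniform distributions, it holds exactly when the largest standard deviation
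is at most the sum of the others; see \cite{WW} and the related works
\cite{GR,MWW}. Arrival counts are bounded below and unbounded above, so
they are never jointly mixable. Moreover, a queue depends on all time
intervals at once.

The closest results on whole sample paths are the strong approximation of
Koml\'os, Major and Tusn\'ady \cite{KMT} and its extensions \cite{MR,BS}.
They lead rather directly to the leading term in the $1/(1-\rho)$ regime
and to a logarithmic upper bound. B\'artfai \cite{Bar} showed that the
logarithm cannot be improved when the error is measured in absolute value.
This gives no lower bound for the queue, because the workload is a
one-sided supremum. Indeed, geometric batches produce jumps of order
$\log T$ in a period of length $T$ under every superposition, including
those with bounded mean workload.

Our main contributions are the logarithmic lower bound and the bounded
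construction, neither of which we know from earlier work. The lower bound
uses an increasing convex functional of the sample path, whose mean gains a
fixed multiple of the third cumulant on each time scale. The idea of adding
up the contributions of many scales in a test function comes from optimal
matching \cite{AKT}. We estimate the mean by Lindeberg's replacement method
and a contraction argument in the spirit of \cite{RR}. The construction
approximates each stream by a martingale with bounded increments, with an
error that is bounded on one side. Here we use Gordin's martingale
decomposition \cite{Gor}. The martingales are then coupled so that they
cancel exactly.

Six sections follow. Section~\ref{sec:model} gives the model and the main
theorem. Section~\ref{sec:plan} converts couplings on a finite interval
into Markovian superpositions and derives the consequences of strong
approximation. Section~\ref{sec:lower} proves the logarithmic lower bound,
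and section~\ref{sec:bounded} gives the bounded construction.
Section~\ref{sec:ex} returns to the streams of \cite{MT}, and
section~\ref{sec:end} concludes. The letters $C$ and $c$ denote positive
constants that may change from line to line and never depend on $\rho$. The
standard normal density and distribution function are $\varphi$ and $\Phi$.

\section{Model and Main Result}\label{sec:model}

There are $K\ge2$ arrival streams. Stream $k$ is a stationary batch
Markovian arrival process with a finite irreducible phase process $J_k$.
The matrix $\vc C_k$ governs its transitions without arrivals, and
$\vc D_k(n)$ governs those with a batch of size $n$. Its customer arrival
rate is $\lambda_k>0$. We assume the following throughout.

\begin{assumpt}\label{ass}
For each $k$, the series $\sum_n z^n\vc D_k(n)$ converges for some $z>1$.
Class $k$ customers have the constant service time $\rho h_k$, where
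$h_k>0$, $\sum_k\lambda_kh_k=1$ and $0<\rho<1$.
\end{assumpt}

The first condition holds for discrete phase-type batch sizes. The streams
and the $h_k$ are fixed, and the utilization factor $\rho$ tends to one.

A \emph{superposition} is a jointly stationary family of $K$ arrival
processes in which the $k$th has the law of stream $k$. It is
\emph{Markovian} if it is generated by one finite irreducible
continuous-time Markov chain, each transition of which brings at most one
batch of one class. This is the input of \cite[section II]{MT}.

Let $N$ and $V$ denote the stationary number of customers and amount of
work in the system. Let $N_*(\rho)$ and $V_*(\rho)$ be the infima of
$\E[N]$ and $\E[V]$ over all Markovian superpositions. We have
$\E[N]\ge\rho$ and
\[
\rho(N-1)\min_k h_k\le V\le\rho N\max_k h_k .
\]
Hence $N_*(\rho)$ has the same order as $1+V_*(\rho)$, and it suffices to
study $V$.

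Define $X_k$ by $X_k(0)=0$ and
\[
X_k(t)-X_k(s)=h_k\bigl(\text{number of class $k$ arrivals in }(s,t]\bigr)
-\lambda_kh_k(t-s),
\]
and put $X=\sum_kX_k$. For a process $Y$ with stationary increments and for
$\eta>0$, let
\[
v(Y,\eta)=\E\Bigl[\sup_{t\ge0}\{Y(0)-Y(-t)-\eta t\}\Bigr].
\]
Loynes' formula \cite{Loy} gives $\E[V]=\rho\,v(X,\delta)$, where
$\delta=(1-\rho)/\rho$. Note that
\begin{equation}
v(Y+Y',\eta+\eta')\le v(Y,\eta)+v(Y',\eta'),\qquad
v(aW,\eta)=\frac{a^2}{2\eta},
\label{eq:sub}
\end{equation}
where $W$ is a standard Brownian motion.

For $\theta$ near zero, let $\chi_k(\theta)$ be the eigenvalue with the
largest real part of
\[
\vc C_k+\sum_{n\ge1}e^{\theta h_kn}\vc D_k(n)-\theta\lambda_kh_k\vc I,
\]
and put $\sigma_k^2=\chi_k''(0)$ and $\kappa_k=\chi_k'''(0)$. We use the
following standard facts on Markov additive processes
\cite[chapter XI]{Asm}. The subscript in $\E_i$ is the initial phase.

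\begin{itemize}
\item[(F1)] There is a function $f_k\ge0$ such that $X_k(t)+f_k(J_k(t))$ is
a martingale. In steady state its increments have variance $\sigma_k^2$ per
unit time. Since $X_k$ is unbounded, $\sigma_k>0$.
\item[(F2)] For all $\theta$, $i$ and $j$,
$\E_i[e^{\theta X_k(t)/\sqrt t}\mid J_k(t)=j]\to e^{\sigma_k^2\theta^2/2}$
as $t\to\infty$.
\item[(F3)] In steady state, $\E[X_k(t)]=0$,
$\E[X_k(t)^2]=\sigma_k^2t+O(1)$ and $\E[X_k(t)^3]=\kappa_kt+O(1)$.
\item[(F4)] For each $\theta$ and $i$,
$\E_i[\exp(\theta t^{-1/2}\sup_{0\le s\le t}|X_k(s)|)]$ is bounded for
large $t$. This follows from (F1), (F2) and Doob's inequality.
\end{itemize}

We number the streams so that $\sigma_1$ is the largest, and define
\[
d=\sigma_1-\sum_{k=2}^K\sigma_k,\qquad
\Gamma=\sum_{k=1}^K\frac{\kappa_k}{\sigma_k^2}.
\]

\begin{thm}\label{thm:main}
Under Assumption \ref{ass}, the following hold as $\rho\uparrow1$.
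\begin{itemize}
\item[\rm(i)] If $d>0$, then
$\displaystyle V_*(\rho)=\frac{d^2}{2(1-\rho)}
+O\Bigl(\log\frac1{1-\rho}\Bigr)$.
\item[\rm(ii)] If $d=0$, then
$\displaystyle V_*(\rho)\le C\log\frac1{1-\rho}$. If also $\Gamma\ne0$,
then $\displaystyle V_*(\rho)\ge c\log\frac1{1-\rho}$.
\item[\rm(iii)] If $d<0$, then $V_*(\rho)\le C$.
\end{itemize}
The lower bounds in {\rm(i)} and {\rm(ii)} hold for $\E[V]$ uniformly over
all superpositions, Markovian or not.
\end{thm}

\begin{rem}
Constant service times are essential in (ii) and (iii). Suppose that service
times are i.i.d.\ within each class and independent of the arrivals, with
finite variances that are not all zero. They add to the work in a period of
length $t$ a term of order $\sqrt t$ with conditional mean zero. Then
$\E[V]\ge c\sqrt t-(1-\rho)t$ for large $t$, and hence
$\E[V]\ge c/(1-\rho)$.
\end{rem}

\section{Reduction to a Finite Interval}\label{sec:plan}

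\subsection{Plans and their repetitions}

A \emph{plan} of length $T$ assigns to each vector of initial phases a joint
law of the $K$ streams and their phases on $[0,T]$. Under this law, each
stream must have its own law, started from its given phase.

Suppose that we apply a plan afresh at every multiple of $T$, using the
current phase vector $\vc J$. The phase vectors at these times form a
finite Markov chain. We take any stationary version of this chain and shift
the time origin uniformly over a period. Each stream then has its
prescribed stationary law. We call the resulting superposition a
\emph{repetition} of the plan.

\begin{lem}\label{lem:markov}
For every plan and every $\delta>0$, there is a sequence of Markovian
superpositions along which $v(X,\delta)$ converges to its value for some
repetition of the plan.
\end{lem}

\begin{proof}
Let $\theta$ be large and $n=\lfloor\theta T\rfloor$. By uniformization,
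each stream is a discrete-time Markov chain executed at the ticks of an
independent Poisson clock of rate $\theta$. A step of this chain consists
of a phase and a batch size, possibly zero.

At the start of a period, we draw $K$ paths from the plan for the current
phase vector and continue each of them beyond $T$. We insert the fictitious
ticks and keep the list of the first $n$ steps of each stream. These lists
are executed on $K$ new independent clocks of rate $\theta$. The period
ends when one list is exhausted, and the remainders of the others are
discarded.

Given the past, each list is a segment of the correct chain started from
the correct phase, and the new clocks are independent of the lists. Hence
each stream has its prescribed law. We record a batch size of $n$ or more
only as ``at least $n$'', and draw it from its conditional law when the
batch arrives. The lists and the positions in them then form a finite
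continuous-time Markov chain. Its restriction to a closed communicating
class is a Markovian superposition.

Let $\theta\to\infty$. The length of a period tends to $T$ in mean. With
probability tending to one, a period reproduces the batches and the final
phases of the drawn paths on $[0,T]$, with arrival epochs displaced by
$o(1)$. Along a subsequence, the stationary law of the phase vector at the
start of a period converges, and its limit is stationary for the plan. Thus
the superpositions converge in distribution to a repetition.

It remains to pass to the limit in $v(X,\delta)$. Restricting the supremum
in its definition to $t\le t_0$ changes it by at most
\[
\sum_k\E\Bigl[\sup_{t>t_0}(-X_k(-t)-\delta t/K)^+\Bigr].
\]
This quantity is the same for all superpositions and tends to zero as
$t_0\to\infty$. The restricted supremum is almost surely continuous under
displacements of the epochs. It is at most the work arriving in $[-t_0,0]$,
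whose second moment is bounded uniformly over superpositions. Its mean
therefore converges.
\end{proof}

A process $Y$ on $[0,T]$ that is drawn together with a plan extends to each
repetition by concatenating its increments. The next lemma is a variant of
Kingman's bound \cite{King}.

\begin{lem}\label{lem:king}
Let $Y(0)=0$ and $\overline Y(t)=\sup_{0\le s\le t}\{Y(t)-Y(s)\}$. Let
$r>0$, and let $f$ be a function of the phase vector with $0\le f\le r$.
Suppose that, for every initial phase vector and every $t\le T$,
\[
\E[Y(T)+f(\vc J(T))-f(\vc J(0))]=0,\qquad
\E[Y(T)^2]\le r^2,\qquad \E[\overline Y(t)^2]\le r^2 .
\]
If $\eta T\ge r$, then $v(Y,\eta)\le6r$ in every repetition.
\end{lem}

\begin{proof}
Start at the beginning of a period with the stationary phase vector.
Reflect $Y(t)-\eta t$ at zero, and let $V_m$ be its value at time $mT$. Put
$V_m'=V_m+f(\vc J(mT))$. Then
\[
0\le V_{m+1}'\le\max\{V_m'+\xi_m-r,\ \overline Y_m+r\}.
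\]
Here $\xi_m$ is the increment of $Y+f(\vc J)$ over the period, and
$\overline Y_m$ is the value of $\overline Y(T)$ for the period. Given the
past, $\xi_m$ has mean zero and second moment at most $4r^2$. Hence
\[
\E[(V_{m+1}')^2]\le\E[(V_m')^2]-2r\E[V_m']+9r^2 .
\]
By Loynes' argument, $\E[V_m]$ increases to its stationary value. Summing
over $m$ shows that this value is at most $9r/2$. At time $t$ within a
period, the reflected process exceeds its value at the start of the period
by at most $\overline Y(t)$, whose mean is at most $r$.
\end{proof}

\subsection{Consequences of strong approximation}

We use the following theorem of Bashtova and Shashkin \cite{BS}, which
extends \cite{KMT,MR}. Let $S$ be a cumulative process with i.i.d.\ cycles,
zero drift and asymptotic variance $\sigma^2$. Suppose that the cycle
length and the maximal displacement within a cycle have exponential moments
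of some positive order. Then $S$ can be coupled with a standard Brownian
motion $W$ so that
\begin{equation}
\Pr\Bigl[\sup_{t\le T}|S(t)-\sigma W(t)|>C\log T+x\Bigr]\le Ce^{-cx},
\qquad T\ge2,\ x>0 .
\label{eq:kmt}
\end{equation}
This applies to $X_k$, with cycles ending at the transitions into the
initial phase.

Let $\eta$ be small and $T=\eta^{-2}$. We define a plan by first drawing
$W$. We then draw stream $1$ coupled to $W$, and each other stream coupled
to $-W$, as in (\ref{eq:kmt}). Put $Y_1=X_1-\sigma_1W$ and
$Y_k=X_k+\sigma_kW$ for $k\ge2$. In every repetition, $W$ is a Brownian
motion. By (F1) and (\ref{eq:kmt}), Lemma~\ref{lem:king} applies to
$\pm Y_k$ with $r=C\log(1/\eta)$, so that
\begin{equation}
v(\pm Y_k,\eta)\le C\log(1/\eta),\qquad k=1,\dots,K .
\label{eq:err}
\end{equation}
Since $X=dW+\sum_kY_k$, taking $\eta=\delta^2$ and using (\ref{eq:sub})
gives
\[
v(X,\delta)\le\frac{d^2}{2(\delta-K\delta^2)}+C\log(1/\delta).
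\]
Together with Lemma~\ref{lem:markov}, this proves the upper bounds in (i)
and (ii).

Using (\ref{eq:err}) with $\eta^2$ in place of $\eta$, and
(\ref{eq:sub}) in both directions, we also obtain
\[
v(\pm X_k,\eta)=\frac{\sigma_k^2}{2\eta}+O(\log(1/\eta)).
\]
This formula involves only the law of stream $k$. Let $d>0$. Since
$X_1=X-\sum_{k\ge2}X_k$, every superposition satisfies
\[
v(X,\delta)\ge v\Bigl(X_1,\frac{\delta\sigma_1}d\Bigr)
-\sum_{k\ge2}v\Bigl(-X_k,\frac{\delta\sigma_k}d\Bigr)
=\frac{d^2}{2\delta}+O(\log(1/\delta)).
\]
This completes the proof of (i).

\section{The Logarithmic Lower Bound}\label{sec:lower}

This section proves the lower bound in (ii). In
subsection~\ref{sub:fun}, we define a functional of the sample path and
reduce the bound to an estimate of its mean. That estimate is proved in
subsection~\ref{sub:mean}.

\subsection{An increasing convex functional}\label{sub:fun}

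Assume $d=0$ and $\Gamma\ne0$, and let $\iota=\pm1$ be the sign of
$\Gamma$. Define
\[
\Psi(x)=\int_0^x\Phi(y-\iota)\,dy,\qquad
c_0=\frac1{24}\E[\Psi'''(Z/\sqrt3)],
\]
where $Z$ is standard normal. The function $\Psi$ is convex, $0<\Psi'<1$,
and its higher derivatives are bounded. The number $24c_0$ is the
derivative at $-\iota$ of the centered normal density with variance $4/3$.
Hence $c_0\Gamma>0$.

Fix an even integer $b\ge36$. We define $U_j:\R^{b^j}\to\R$ recursively,
starting from $U_0(x)=x$. To evaluate $U_{j+1}$, we cut its argument into
$b$ consecutive blocks of length $b^j$ and apply $U_j$ to each block. Let
$A$ and $A'$ be the averages of the first $b/2$ and the last $b/2$ of these
values. We put
\[
U_{j+1}=A+b^{(j+1)/2}\,\Psi\bigl(b^{-(j+1)/2}(A'-A)\bigr).
\]
By induction, $U_j$ is convex, $U_j(\vc0)=0$, and
\begin{equation}
0\le\frac{\partial U_j}{\partial x_t}\le\Bigl(\frac2b\Bigr)^j,
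\qquad \sum_t\frac{\partial U_j}{\partial x_t}=1 .
\label{eq:grad}
\end{equation}
In particular, adding a constant to all arguments adds the same constant to
$U_j$.

For a process $S$, write $u_j(S)=\E[U_j(S(1),\dots,S(b^j))]$. We apply this
to
\[
S_1(t)=-X_1(-t)/\sigma_1,\qquad S_k(t)=X_k(-t)/\sigma_k\quad(k\ge2).
\]
The time reversal of stream $k$ is a batch Markovian stream with the same
$\chi_k$. Thus (F3) and (F4) hold for $S_k$, with variance rate one and
third cumulant rate
\[
\gamma_1=\kappa_1/\sigma_1^3,\qquad
\gamma_k=-\kappa_k/\sigma_k^3\quad(k\ge2).
\]

\begin{thm}\label{thm:mean}
There is a constant $C$ such that, for every sufficiently large even $b$
and every $k$,
\[
\limsup_{j\to\infty}
\bigl|u_{j+1}(S_k)-u_j(S_k)-u_{j+1}(W)+u_j(W)-c_0\gamma_k\bigr|
\le Cb^{-1/2}.
\]
\end{thm}

We first deduce the lower bound. Take any superposition and put
$\Theta_j=\max_{t=1,\dots,b^j}\{-X(-t)\}$. For these values of $t$,
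\[
S_1(t)\le\sum_{k\ge2}\frac{\sigma_k}{\sigma_1}S_k(t)
+\frac{\Theta_j}{\sigma_1}.
\]
The weights $\sigma_k/\sigma_1$ sum to one because $d=0$. Convexity and
(\ref{eq:grad}) therefore give
\begin{equation}
\E[\Theta_j]\ge\sigma_1u_j(S_1)-\sum_{k\ge2}\sigma_ku_j(S_k).
\label{eq:dual}
\end{equation}
The right side depends only on the laws of the individual streams. We apply
Theorem~\ref{thm:mean} to its increment in $j$. The Brownian terms cancel,
again because $d=0$, and the increment is $c_0\Gamma+O(b^{-1/2})$ for large
$j$. Fixing a sufficiently large $b$, we obtain $\E[\Theta_j]\ge cj-C$. With
$j=\lfloor\log_b(1/\delta)\rfloor$, it follows that
\[
v(X,\delta)\ge\E[\Theta_j]-\delta b^j\ge c\log(1/\delta)-C .
\]
This is the lower bound in (ii).

\subsection{The mean of the functional}\label{sub:mean}

Fix $S=S_k$, and write $\gamma=\gamma_k$, $u_j=u_j(S)$ and $L=b^j$. We take
$j$ large, depending on $b$. Unless stated otherwise, constants do not
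depend on $b$ or $j$, and $o(\cdot)$ refers to $j\to\infty$ with $b$ fixed.
For vectors, $|\cdot|$ is the $\ell^1$ norm.

For $i=1,\dots,b$, let $S^i(t)=S((i-1)L+t)-S((i-1)L)$ and
\[
s_i=L^{-1/2}S^i(L),\qquad
\alpha_i=L^{-1/2}\{U_j(S^i(1),\dots,S^i(L))-u_j\}.
\]
Each pair $(s_i,\alpha_i)$ has mean zero and the law of
$\vc p_j=(s_1,\alpha_1)$. By (\ref{eq:grad}) and (F4),
\begin{equation}
\E[e^{\theta|\vc p_j|}]\le C(\theta)
\quad\text{for each $\theta$ and all large $j$}.
\label{eq:mom}
\end{equation}
Let $\vc z=(z_0,z_1,z_2)=(bL)^{-1/2}(S(bL),A-u_j,A'-u_j)$. The value of
$U_j$ on block $i$ is $u_j+\sqrt L(s_1+\dots+s_{i-1}+\alpha_i)$. Hence
\begin{equation}
\vc z=\sum_{i=1}^b\bigl(b^{-1/2}s_i\vc v_i+b^{-3/2}\alpha_i\vc w_i\bigr),
\label{eq:z}
\end{equation}
where $\vc v_i=(1,(1-2i/b)^+,\min\{1,2-2i/b\})$, and $\vc w_i$ is $(0,2,0)$
for $i\le b/2$ and $(0,0,2)$ otherwise. With $m=\E[\Psi(z_2-z_1)]$, the
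definition of $U_{j+1}$ gives
\begin{equation}
u_{j+1}-u_j=(bL)^{1/2}m,\qquad
\vc p_{j+1}=\bigl(z_0,\ z_1+\Psi(z_2-z_1)-m\bigr).
\label{eq:rec}
\end{equation}
A tilde denotes the same quantities for $W$ in place of $S$.

Let $\F_q$ be the set of smooth functions on $\R^q$ whose partial
derivatives of orders $0$ to $4$ are bounded in absolute value by
$e^{|\vc x|}$. We define
\[
\Delta_j=\sup_{f\in\F_2}|\E[f(\vc p_j)]-\E[f(\tilde{\vc p}_j)]|,
\]
which is finite for large $j$. We first remove the dependence among blocks.

\begin{lem}\label{lem:dec}
Let $\vc z'$ be the sum (\ref{eq:z}) formed with independent copies of
$\vc p_j$. Then $\E[F(\vc z)]-\E[F(\vc z')]=o(L^{-1/2})$, uniformly in
$F\in\F_3$.
\end{lem}

\begin{proof}
In this proof, constants may depend on $b$, and bounds on random variables
are meant in every moment norm. Take $b$ independent stationary copies of
the stream and its phase, one for each block, and compute $\vc z'$ from
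them. We construct the true stream as follows. In the first block, it is
the first copy. In block $i\ge2$, it runs independently from its current
phase until this phase meets that of the $i$th copy. Afterwards it follows
that copy.

Let $w=\lceil\log^2L\rceil$. Outside an event of probability $O(e^{-cw})$,
every meeting takes place within time $w$. Then $S^i$ and the $i$th copy
differ by $O(w)$ up to time $w$, and by a constant afterwards. This
constant is determined by the last phase of copy $i-1$, the first $w$ time
units of copy $i$, and the independent run. By (\ref{eq:grad}), the partial
derivatives of $U_j$ in its first $w$ arguments sum to at most $w(2/b)^j$.
Therefore
\[
\vc z-\vc z'=L^{-1/2}(\vc\epsilon+o(1)),
\]
where $\vc\epsilon=O(w)$ is a linear function of those constants. Since
$\vc z$ and $\vc z'$ have mean zero, $\E[\vc\epsilon]=o(1)$.

Let $\vc z''$ be computed like $\vc z'$, after setting to zero the
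increments in the first and last $2w$ time units of each copy. Then
$\vc z'-\vc z''=O(wL^{-1/2})$. The phase process is geometrically ergodic,
so the joint law of $\vc z''$ and $\vc\epsilon$ is within $O(e^{-cw})$ of
the product law in total variation. By (F4), each exponential moment of
$\vc z$, $\vc z'$ and $\vc z''$ is bounded for large $j$. Taylor's formula
and H\"older's inequality now give
\[
\E[F(\vc z)]-\E[F(\vc z')]
=L^{-1/2}\,\E[\nabla F(\vc z'')]\cdot\E[\vc\epsilon]+o(L^{-1/2})
=o(L^{-1/2}).\qedhere
\]
\end{proof}

Next we replace the independent blocks by Brownian blocks, one at a time.
Let $\vc z^{(i)}$ be the sum (\ref{eq:z}) with term $i$ omitted, formed
with independent copies of $\tilde{\vc p}_j$ before $i$ and of $\vc p_j$
after $i$.

\begin{lem}\label{lem:lind}
Uniformly in $F\in\F_3$,
\[
\Bigl|\E[F(\vc z)]-\E[F(\tilde{\vc z})]
-\frac{\gamma}{6\sqrt{bL}}\cdot\frac1b\sum_{i=1}^b
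\E[\partial_{\vc v_i}^3F(\vc z^{(i)})]\Bigr|
\le\frac{C\Delta_j}b+o(L^{-1/2}).
\]
\end{lem}

\begin{proof}
Put $G_i(s,\alpha)=\E[F(\vc z^{(i)}+b^{-1/2}s\vc v_i+b^{-3/2}\alpha\vc w_i)]$.
Then
\[
\E[F(\vc z')]-\E[F(\tilde{\vc z})]
=\sum_{i=1}^b\bigl\{\E[G_i(\vc p_j)]-\E[G_i(\tilde{\vc p}_j)]\bigr\}.
\]
The terms of $\vc z^{(i)}$ are independent and centered, so (\ref{eq:mom})
gives $\E[e^{|\vc z^{(i)}|}]\le C$. Since $b\ge36$, it follows that
\[
|\partial_s^p\partial_\alpha^qG_i(s,\alpha)|
\le Cb^{-p/2-3q/2}e^{(|s|+|\alpha|)/2},\qquad p+q\le4 .
\]
Subtract from $G_i$ its Taylor terms at the origin in $1$, $s$, $\alpha$,
$s^2$ and $s^3$. Every other term of order at most three has a coefficient
$O(b^{-2})$, and every fourth derivative carries a factor $O(b^{-2})$. The
remainder thus belongs to $Cb^{-2}\F_2$, and it contributes at most
$Cb^{-2}\Delta_j$ to the $i$th difference.

The means of $s$ and $\alpha$ vanish under both laws. By (F3), the means of
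$s^2$ differ by $O(L^{-1})$, and those of $s^3$ differ by
$\gamma L^{-1/2}+O(L^{-3/2})$. Summing over $i$ and using
Lemma~\ref{lem:dec} completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:mean}]
We have $|m|\le C$ and $|z_1+\Psi(z_2-z_1)|\le\max\{|z_1|,|z_2|\}$. Hence,
for $f\in\F_2$, both functions
\[
\Psi(z_2-z_1)\qquad\text{and}\qquad f(z_0,\ z_1+\Psi(z_2-z_1)-m)
\]
belong to $C\F_3$. Lemma~\ref{lem:lind} for the first one bounds
$|m-\tilde m|$. In the second one, replacing $m$ by $\tilde m$ changes the
expectation under $\tilde{\vc z}$ by at most $C|m-\tilde m|$. From
(\ref{eq:rec}) and Lemma~\ref{lem:lind}, we thus obtain
\[
\Delta_{j+1}\le C(bL)^{-1/2}+Cb^{-1}\Delta_j+o(L^{-1/2}).
\]
In terms of $e_j=b^{j/2}\Delta_j$, this reads
$e_{j+1}\le C+Cb^{-1/2}e_j+o(1)$. If $b$ is sufficiently large, then
$\limsup_je_j\le2C$.

We now apply Lemma~\ref{lem:lind} to $\Psi(z_2-z_1)$ once more. With
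$\tau_i=\min\{2i/b,\,2-2i/b\}$, it gives
\[
(bL)^{1/2}(m-\tilde m)
=\frac\gamma{6b}\sum_{i=1}^b\tau_i^3\,
\E[\Psi'''(z_2^{(i)}-z_1^{(i)})]+O(b^{-1/2})+o(1).
\]
Note that $b^{-1}\sum_i\tau_i^2=1/3+O(1/b)$ and
$b^{-1}\sum_i\tau_i^3=1/4+O(1/b)$. The variable $z_2^{(i)}-z_1^{(i)}$ is a
sum of independent centered terms. Its variance is $1/3+O(1/b)+o(1)$, and
the third absolute moments of its terms sum to $O(b^{-1/2})$. By Lyapunov's
bound for smooth functions, each expectation above equals
$24c_0+O(b^{-1/2})+o(1)$. The right side is therefore
$c_0\gamma+O(b^{-1/2})+o(1)$, and (\ref{eq:rec}) gives the theorem.
\end{proof}

\section{Superpositions with Bounded Mean Queue Length}\label{sec:bounded}

This section proves (iii), so we assume $d<0$. In particular, $K\ge3$. For
$R,a>0$, let $\mathcal C(R,a)$ be the set of probability laws that have
mean zero, are supported in $[-R-a,R+a]$, and dominate the measure
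$\Phi(R)\varphi(y)\,dy$ on $[-R,R]$.

Subsection~\ref{sub:mix} shows that variables with such laws can be made to
cancel exactly. Subsections~\ref{sub:tail} and \ref{sub:mart} approximate
each stream by a martingale whose increments have such laws.
Subsection~\ref{sub:fin} combines the two results.

\subsection{Exact cancellation}\label{sub:mix}

We call laws $\nu_1,\dots,\nu_K$ \emph{mixable} if there are random
variables $Y_k$ with laws $\nu_k$ such that $\sum_k\sigma_kY_k=0$. Convex
combinations of mixable tuples are mixable.

Let $\upsilon$ be the uniform law on $[-1,1]$, and let $\Lambda$ be the
projection onto the plane of the uniform law on the unit sphere. The
density of $\Lambda$ is at least $1/(2\pi)$ on the unit disk. By
Archimedes' theorem, the projection of $\Lambda$ onto any unit vector is
$\upsilon$. Since $d<0$, there are unit vectors $\vc u_k$ in the plane with
$\sum_k\sigma_k\vc u_k=\vc0$. This gives the known fact that
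$(\upsilon,\dots,\upsilon)$ is mixable. We need it to survive perturbations
that may be singular.

\begin{lem}\label{lem:unif}
There is $\eta>0$ such that the laws
$(1-\epsilon)\upsilon+\epsilon\mu_k$, $k=1,\dots,K$, are mixable whenever
$0\le\epsilon\le\eta$ and each $\mu_k$ is a law on $[-1-\eta,1+\eta]$ with
mean zero.
\end{lem}

\begin{proof}
First let $K=3$. The vectors $\vc u_k$ are then pairwise nonparallel, and
it suffices to find a law on the plane with the required projections onto
them. Let $\vc u_k^\perp$ be a unit vector orthogonal to $\vc u_k$. Choose
$\eta$ so small that
\[
r=(1+\eta)\max_{j\ne k}|\ip{\vc u_j}{\vc u_k}|+\eta<1-\eta .
\]
Let $\psi$ be a smooth even probability density supported in
$[-\eta,\eta]$. Let $\Lambda_k$ be the law of
$\xi\vc u_k+\zeta\vc u_k^\perp$, where $\xi$ has law $\mu_k$ and $\zeta$ is
independent with density $\psi$. Its projection onto $\vc u_k$ is $\mu_k$.
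For $j\ne k$, its projection onto $\vc u_j$ has a smooth density $p_{kj}$
with mean zero and support in $[-r,r]$, bounded uniformly in $\mu_k$. Let
$\Lambda_0$ be a fixed rotation-invariant law with a smooth density
supported in the disk of radius $\eta$, and let $p_0$ be the density of its
projections.

The function $\sum_{k\ne j}(p_{kj}-p_0)$ has zero integral and zero first
moment. It therefore equals $E_j''$ for a function $E_j$ supported in
$[-r,r]$. For $\{j,k,l\}=\{1,2,3\}$, define
\[
g_j(\vc x)=
\frac{\partial_{\vc u_k^\perp}\partial_{\vc u_l^\perp}
\bigl[E_j(\ip{\vc u_j}{\vc x})\,\psi(\ip{\vc u_j^\perp}{\vc x})\bigr]}
{\ip{\vc u_k^\perp}{\vc u_j}\ip{\vc u_l^\perp}{\vc u_j}} .
\]
The projections of $g_j$ onto $\vc u_k$ and $\vc u_l$ vanish, because each
of them integrates a derivative along its own direction. The projection
onto $\vc u_j$ is $E_j''$. Moreover, $g_j$ is uniformly bounded and
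supported in the unit disk. Hence the signed measure
\[
\Lambda'=\Lambda_1+\Lambda_2+\Lambda_3-2\Lambda_0
-(g_1+g_2+g_3)\,d\vc x
\]
has the projections $\mu_1$, $\mu_2$ and $\mu_3$. Its negative part has a
uniformly bounded density supported in the unit disk. For small $\epsilon$,
the measure $(1-\epsilon)\Lambda+\epsilon\Lambda'$ is thus a probability
law with the required projections. Decreasing $\eta$ settles the case $K=3$.

Now let $K>3$. The given tuple is the average of $K$ tuples in each of
which only one law differs from $\upsilon$, with $K\epsilon$ in place of
$\epsilon$. Consider such a tuple. Let $k$ be the exceptional index, let
$l$ be another index, and let $I$ be the set of the remaining ones. As the
unit vectors $\vc u_i$ vary, the length of $\sum_{i\in I}\sigma_i\vc u_i$
takes every value in
\[
\Bigl[\Bigl(2\max_{i\in I}\sigma_i-\sum_{i\in I}\sigma_i\Bigr)^+,\
\sum_{i\in I}\sigma_i\Bigr].
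\]
Since $d<0$, this interval contains a number $\sigma$ with
$|\sigma_k-\sigma_l|<\sigma<\sigma_k+\sigma_l$. Using $\Lambda$, we couple
uniform variables $Y_i$, $i\in I$, so that
$\sum_{i\in I}\sigma_iY_i=\sigma Y$ with $Y$ uniform. We apply the case
$K=3$ to the weights $\sigma_k$, $\sigma_l$ and $\sigma$, and join the two
couplings along $Y$.
\end{proof}

\begin{lem}\label{lem:mix}
Fix $a>0$. If $R$ is sufficiently large, then any $K$ laws in
$\mathcal C(R,a)$ are mixable.
\end{lem}

\begin{proof}
All these laws contain the common part
$\Phi(R)(\varphi(y)-\varphi(R))^+dy$. It is a mixture of centered uniform
laws, so $K$ copies of it are mixable after normalization. What remains of
each law is the sum of two measures with mean zero. One is uniform on
$[-R,R]$ and has mass $2R\varphi(R)\Phi(R)$. The other is supported in
$[-R-a,R+a]$ and has mass at most $3\Phi(-R)\le3\varphi(R)/R$. Both masses
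are the same for all $K$ laws. After normalization and scaling by $1/R$,
Lemma~\ref{lem:unif} applies with $\epsilon=O(R^{-2})$.
\end{proof}

\subsection{Smoothing of large increments}\label{sub:tail}

The increments of a stream are unbounded, and truncating them would create
an error that accumulates. Instead, we pass their excess through an
auxiliary queue. A surplus is then accounted for after it occurs, and a
deficit before it occurs, so that the error has the same sign in both
cases.

\begin{lem}\label{lem:tail}
There are absolute constants $R_0$ and $a_1$ with the following property.
Let $R\ge R_0$, and let $\beta\ge0$ be a random variable depending on a
parameter $\ell$. Suppose that, for every real $\theta$,
\[
\E[e^{\theta\beta}]\to\E[e^{\theta(Z-R)}\mid Z>R]\qquad(\ell\to\infty),
\]
where $Z$ is standard normal. Then, for large $\ell$ and for either sign,
i.i.d.\ copies $\beta_n$ of $\beta$ can be defined together with sequences
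$M_n$ and $G_n$ such that
\[
\pm\sum_{i=1}^n(\beta_i-\E[\beta]-M_i)=G_n-G_0 .
\]
Here $M_n$ is a martingale difference sequence in its own filtration with
$|M_n|\le a_1$, and $G_n$ is stationary, nonnegative and square integrable.
\end{lem}

\begin{proof}
All constants in this proof are absolute. Let $\mu=\sqrt{2/\pi}$,
$S_n=\sum_{i=1}^n(\beta_i-\mu)$ and $B=\min\{n\ge1:S_n\le0\}$. We first
show that, for large $\ell$,
\begin{equation}
\E[B-n\mid B>n]\le C,\qquad n\ge0 .
\label{eq:res}
\end{equation}
Let $\theta$ minimize $\E[e^{\theta(\beta-\mu)}]$, and let $r$ be the
minimum. The limit law of $\beta$ has a density proportional to
$e^{-Rx-x^2/2}$ on $x>0$. Its exponential tilt by $R$ is the law of $|Z|$,
whose mean is $\mu$. Hence $\theta\to R$, and the law of $\beta$ tilted by
$\theta$ converges, with its moments, to that of $|Z|$. The limit of $r$ is
$O(Re^{-\mu R})$. For large $R$ and $\ell$, we may thus assume that
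$r\le e^{-R/2}$, $1\le\theta\le2R$ and $\E[\beta]<\mu$.

Under the tilted law, $S_n$ is centered. By the Berry--Esseen theorem, it
lies in any given unit interval with probability at most $Cn^{-1/2}$. It
also lies in $(0,C]$ with probability at least $cn^{-1/2}$; for bounded $n$
this follows from the convergence to $|Z|$. The probability $\Pr[S_n>0]$
equals $r^n$ times the tilted mean of $e^{-\theta S_n}1\{S_n>0\}$, so
\[
e^{-CR}r^nn^{-1/2}\le\Pr[S_n>0]\le Cr^nn^{-1/2}.
\]
We insert these bounds in the Sparre Andersen identity
\cite[section XII.7]{Fel},
\[
\sum_{n\ge0}\Pr[B>n]z^n=\exp\Bigl(\sum_{n\ge1}\frac{z^n}n\Pr[S_n>0]\Bigr).
\]
For a lower bound, we keep only the linear term of the exponential. For an
upper bound, note that the $p$-fold convolution of the sequence $n^{-3/2}$
is at most $p^{5/2}C^pn^{-3/2}$, since one of the $p$ parts of $n$ is at
least $n/p$. We obtain
\[
e^{-CR}r^n(n+1)^{-3/2}\le\Pr[B>n]\le Cr^n(n+1)^{-3/2}.
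\]
Thus $\Pr[B>n+m\mid B>n]\le\min\{1,e^{CR-mR/2}\}$. Summing over $m$ gives
(\ref{eq:res}).

Consider now the stationary queue and its output,
\[
Q_n=(Q_{n-1}+\beta_n-\mu)^+,\qquad O_n=Q_{n-1}+\beta_n-Q_n,
\qquad n\in\mathbb Z .
\]
The zeros of $Q_n$ cut time into i.i.d.\ cycles whose lengths are
distributed as $B$. We have $0\le O_n\le\mu$, and $O_n=\mu$ before the last
step of a cycle. Let $\mathcal G_n$ be generated by $O_i$ and $1\{Q_i=0\}$
for $i\le n$, and let $\hat Q_n=\E[Q_n\mid\mathcal G_n]$. If the last zero
occurred $m$ steps ago, then $\hat Q_n=\E[S_m\mid B>m]$. Since
$S_m\le\mu(B-m)$ on $\{B>m\}$, (\ref{eq:res}) gives $0\le\hat Q_n\le C$.
Define
\[
M_n=O_n-\E[\beta]+\hat Q_n-\hat Q_{n-1}.
\]
This variable is $\mathcal G_n$-measurable and bounded by an absolute
constant $a_1$. Also,
$\E[M_n\mid\mathcal G_{n-1}]=\E[\beta_n\mid\mathcal G_{n-1}]-\E[\beta]=0$.
The assertion for the plus sign holds with $G_n=Q_n-\hat Q_n+C$.

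For the minus sign, we keep $O_n$ and $M_n$ and reverse the order of the
$\beta_n$ inside each cycle. Call the new sequence $\beta_n'$. It is a
stationary concatenation of i.i.d.\ reversed cycles. So is the sequence
$\beta_{-n}$, and hence $\beta_n'$ is i.i.d. Let $Q_n'$ be the sum of
$\beta_i'-O_i$ over the current cycle up to time $n$. It vanishes at the
end of each cycle. After $m<B$ steps of a cycle of length $B$, it equals
$S_B-S_{B-m}$, which lies in $[-\mu B,0]$. The assertion therefore holds
for $\beta_n'$ with $G_n=\hat Q_n-Q_n'$. For both signs, $G_n$ is square
integrable because $B$ has a geometrically bounded tail.
\end{proof}

\subsection{One-sided martingale approximation}\label{sub:mart}

\begin{lem}\label{lem:mart}
Let $a=2a_1+4$ and $R\ge R_0$, and let $\ell$ be sufficiently large. From
any initial phase, stream $k$ can be defined together with sequences
$Y_{k,i}$ and $G_{k,i}$ that have the following properties.
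\begin{itemize}
\item[\rm(a)] Given $Y_{k,1},\dots,Y_{k,i-1}$, the law of $Y_{k,i}$ belongs
to $\mathcal C(R,a)$.
\item[\rm(b)] We have $G_{k,i}\ge0$, $\sup_i\E[G_{k,i}^2]<\infty$, and
\[
X_k(i\ell)=\sigma_k\sqrt\ell\,(Y_{k,1}+\dots+Y_{k,i})+G_{k,i}-G_{k,0}.
\]
\end{itemize}
\end{lem}

\begin{proof}
We omit the index $k$. Let $\xi_i$ be the increment of
$(X+f(J))/(\sigma\sqrt\ell)$ over the block $((i-1)\ell,i\ell]$. By (F1),
it has mean zero given the phase at the start of the block. By (F2), its
law given the phases at both ends converges to the standard normal law,
together with each exponential moment.

\medskip\noindent
\emph{Step 1: bounded increments.} Let $R_1=R+a_1+2$. For each pair of
phases and each sign, consider the law of $\pm\xi_1-R_1$ given these end
phases and given $\pm\xi_1>R_1$. Lemma~\ref{lem:tail}, with $R_1$ and the
same sign, provides a list $(\beta_n,M_n,G_n)$ for this law. We take the
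finitely many lists to be independent.

We generate the stream block by block. With fresh randomness, we draw the
end phase, decide whether $\xi_i>R_1$, $\xi_i<-R_1$ or $|\xi_i|\le R_1$,
and draw $\xi_i$ in the last case. In that case we put $\xi_i'=\xi_i$. If
$\pm\xi_i>R_1$, we take the next unused entry $n$ of the corresponding list
and put
\[
\xi_i=\pm(R_1+\beta_n),\qquad \xi_i'=\pm(R_1+\E[\beta]+M_n).
\]
The path inside the block is then drawn from its conditional law given
$\xi_i$ and the end phases. The stream has the correct law, because the
$\beta_n$ of each list are i.i.d.

The $\xi_i'$ are martingale differences in the filtration generated by the
fresh draws and by the $M_n$ used so far. They satisfy
$|\xi_i'|\le R_1+1+a_1$, and $|\xi_i'|\ge R+2$ whenever a list is used.
Furthermore,
\begin{equation}
\sum_{m=1}^i(\xi_m-\xi_m')=G_i^*-G_0^*,
\label{eq:clip}
\end{equation}
where $G_i^*\ge0$ is the sum over all lists of $G_n$ at the current
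positions. These positions are independent of the lists, so
$\sup_i\E[(G_i^*)^2]<\infty$.

\medskip\noindent
\emph{Step 2: increments with a density.} Let $0<\epsilon\le1/4$. Let
$\zeta_i$ be independent of everything else and i.i.d., with a smooth
density $\psi$ supported in $[-1,1]$. Starting from $H_0=0$, define
\begin{align*}
Z_i&=H_{i-1}+\xi_i'+\epsilon\zeta_i,\\
Y_i&=\E[H_{i-1}+\xi_i'\mid Z_1,\dots,Z_i],\\
H_i&=H_{i-1}+\xi_i'-Y_i .
\end{align*}
Then $|Y_i-Z_i|\le\epsilon$, so that $|H_i|\le2\epsilon$ and
$|Y_i|\le R+a$. Given $Z_1,\dots,Z_{i-1}$, both $H_{i-1}$ and $\xi_i'$ have
mean zero, and hence so does $Y_i$.

We continue to condition on $Z_1,\dots,Z_{i-1}$. If a list is used in block
$i$, then $|Z_i|>R+1$. On $[-R-1,R+1]$, the variable $Z_i$ therefore has
the density $q_0$, and $Y_i=y(Z_i)$, where
\[
q_p(z)=\E\Bigl[\frac1\epsilon\,
\psi_p\Bigl(\frac{z-H_{i-1}-\xi_i}\epsilon\Bigr)\Bigr],\qquad
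\psi_p(x)=x^p\psi(x),\qquad
y(z)=z-\epsilon\,\frac{q_1(z)}{q_0(z)} .
\]
Only the values $|\xi_i|\le R_1$ contribute here. Their law depends on the
past only through the phase at the start of the block.

For fixed $\epsilon$, let $\ell\to\infty$. We may then replace $\xi_i$ by
an independent standard normal variable. The errors in $q_0$, $q_1$ and
their first derivatives tend to zero, uniformly in $z$, $i$ and the
conditioning. After this replacement, $q_p(z)$ becomes
$\E[\zeta_i^p\varphi(z-H_{i-1}-\epsilon\zeta_i)]$. Thus, if we take first
$\epsilon$ small and then $\ell$ large, both $y'$ and $q_0/\varphi$ are as
close to one as we wish on $[-R-1,R+1]$. Since $|y(z)-z|\le\epsilon$, a
change of variables shows that the law of $Y_i$ dominates
$\Phi(R)\varphi$ on $[-R,R]$. Averaging over $Z_1,\dots,Z_{i-1}$, given
$Y_1,\dots,Y_{i-1}$, proves (a).

Finally, $\sum_{m\le i}\xi_m'=\sum_{m\le i}Y_m+H_i$. By (\ref{eq:clip}),
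property (b) holds with
\[
G_{k,i}=\sigma\sqrt\ell\,(G_i^*+H_i+2\epsilon)+\max f-f(J(i\ell)).
\qedhere
\]
\end{proof}

\subsection{Construction of the plan}\label{sub:fin}

We choose $R$ by Lemma~\ref{lem:mix}, and then one value of $\ell$ for
which Lemma~\ref{lem:mart} holds for all streams. These choices do not
depend on $\rho$. Fix the initial phases.

We generate the vectors $(Y_{1,i},\dots,Y_{K,i})$ successively. At step
$i$, we take for each $k$ the conditional law of $Y_{k,i}$ given its own
past. We couple these $K$ laws by Lemma~\ref{lem:mix}, whose construction
is measurable in the laws. Each sequence $(Y_{k,i})_{i\ge1}$ then has its
correct law, and $\sum_k\sigma_kY_{k,i}=0$ for all $i$. We next draw each
stream, together with its $G_{k,i}$, from its conditional law given its own
sequence. By Lemma~\ref{lem:mart}(b),
\[
X(i\ell)=G_i-G_0,\qquad\text{where } G_i=\sum_kG_{k,i}\ge0 .
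\]
The process $X$ decreases at rate at most one, so $X(s)\ge-G_0-\ell$ for
all $s\ge0$. For $i\ell\le t<(i+1)\ell$, it follows that
\[
\sup_{0\le s\le t}\{X(t)-X(s)\}\le G_i+\ell+\{X(t)-X(i\ell)\}.
\]
The second moment of the right side is bounded uniformly in $t$.

Restrict this coupling to $[0,T]$, where $T$ is a multiple of $\ell$. The
resulting plan satisfies the hypotheses of Lemma~\ref{lem:king} for $Y=X$
and $f=\sum_kf_k$, with a number $r$ that does not depend on $T$. Taking
$T\ge r/\delta$ gives $v(X,\delta)\le6r$ in every repetition.
Lemma~\ref{lem:markov} now yields $V_*(\rho)\le6r$ for all $\rho<1$. This
proves (iii) and completes the proof of Theorem~\ref{thm:main}.

\section{Examples}\label{sec:ex}

For a batch Poisson stream, $\kappa_k$ is the batch arrival rate times the
third moment of the work in a batch. Hence $\Gamma>0$ for any family of
such streams, and Theorem~\ref{thm:main} determines the order of
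$N_*(\rho)$ in every case.

The same is true of the batch interrupted Poisson streams in
\cite[section VI]{MT}. Such a stream switches on and off at the rate
$\omega=0.1$. While it is on, batches arrive at rate $2\lambda_k/g$, and
the batch size $G$ is geometric with mean $g$. With
$u(\theta)=(2\lambda_k/g)(\E[e^{\theta h_kG}]-1)$, we have
\[
\chi_k(\theta)=\frac{u(\theta)}2-\omega
+\sqrt{\omega^2+\frac{u(\theta)^2}4}-\lambda_kh_k\theta .
\]
It follows that
\[
\sigma_k^2=(2g-1)\lambda_kh_k^2+\frac{\lambda_k^2h_k^2}\omega,\qquad
\kappa_k=\frac{u'''(0)}2+\frac{3u'(0)u''(0)}{4\omega}>0 .
\]

In Cases P, I and N of \cite{MT}, the on-periods of the two streams are
identical, independent and complementary, respectively. For a fixed
Markovian superposition, $2(1-\rho)\E[V]$ tends to the asymptotic variance
of $X$. In these three cases, that variance is
\[
\sigma_1^2+\sigma_2^2+2s\,\lambda_1h_1\lambda_2h_2/\omega,
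\qquad s=1,0,-1 .
\]
Table~\ref{tab} compares it with the optimal value $d^2$. The streams are
numbered as in \cite{MT}.

\begin{table}[ht]
\centering
\caption{Limit of $2(1-\rho)\E[V]$ as $\rho\uparrow1$, for $g=1$.}
\label{tab}
\begin{tabular}{cccccc}
\hline
$(\lambda_1,\lambda_2)$ & $h_1:h_2$ & Case P & Case I & Case N & Optimal\\
\hline
$(0.15,\,0.15)$ & $1:4$ & 14.533 & 11.333 & 8.133 & 6.000\\
$(0.4,\,0.1)$   & $1:4$ & 13.125 & \phantom{1}8.125 & 3.125 & 0.219\\
$(0.15,\,0.15)$ & $1:1$ & 13.333 & \phantom{1}8.333 & 3.333 & 0\\
\hline
\end{tabular}
\end{table}

The first two rows use the streams and the service time ratio of
Examples~1 and 2 of \cite{MT}. In the first, no superposition improves on
Case~N by more than about $26\%$ in heavy traffic. In the second, Case~N
can be improved by a factor of about $14$. In the last row, Case~N is an
M/D/1 queue, whereas the optimal mean queue length has order
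$\log(1/(1-\rho))$. With three identically distributed streams and equal
service times, it is bounded, for every fixed mean batch size $g$.

\section{Concluding Remarks}\label{sec:end}

For constant service times and light-tailed batch sizes, we determined the
heavy-traffic order of the smallest mean queue length over all
superpositions of given batch Markovian streams, except when $d=\Gamma=0$.
In that case we proved only the logarithmic upper bound. The exception does
not arise for batch Poisson streams or for the streams used in \cite{MT}.

We did not try to optimize the constants in (ii) and (iii), or the number
of phases of the superpositions, which grows as $\rho\uparrow1$. The batch
sizes in these superpositions depend on the state of the underlying chain.
This is allowed by the general model of \cite{MT}, but not by the
additional assumption made there for numerical computation. For single
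arrivals, that assumption holds as well.

\end{document}
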